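# Low-Discrepancy Stein Point Markov Chain Monte Carlo

Claude

*Autonomous unpublished manuscript*

## Abstract

Quasi-Monte Carlo sequences approximate the uniform distribution with error close to $1/n$, whereas Markov chain output approximates a posterior with error of order $n^{-1/2}$. Stein Point Markov chain Monte Carlo was designed to narrow this gap, but its guarantee is only the Monte Carlo rate, at a cost of $n^2$ evaluations of the target. We show that the gap closes if one step of that algorithm, the greedy selection, is replaced by a randomised rule. The new algorithm makes one Metropolis proposal per point and returns an extensible, equally weighted sequence. For smooth, light-tailed, un-normalised densities on $\mathbb R^d$ with Lipschitz score, its star discrepancy is $O((\log n)^c/n)$. With the inverse multiquadric kernel it attains the same rate in kernel Stein discrepancy, without higher smoothness and without any mixing assumption. In both cases no point set has a better exponent of $n$.

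## 1 Introduction

Let $P$ be a distribution on $\mathbb R^d$ with density $p\propto\tilde p$, and suppose that only $\tilde p$ and the score $b=\nabla\log\tilde p$ can be evaluated. We seek a sequence $x_1,x_2,\dots$ whose empirical measures $\frac1n\sum_{i\le n}\delta_{x_i}$ approach $P$ as quickly as possible. The classical measure of success is the *star discrepancy*

$$
D^*_P(\{x_i\}_{i=1}^n):=\sup_{t\in\mathbb R^d}\Big|\frac1n\sum_{i=1}^n\mathbb I[x_i\le t]-P(\{x:x\le t\})\Big|,
$$

with inequalities read coordinatewise. A sequence has *low discrepancy* if this is $1/n$ up to logarithmic factors. A computable alternative is the kernel Stein discrepancy (KSD). Independent samples have error of order $n^{-1/2}$ in both senses, and so, typically, does Markov chain Monte Carlo (MCMC). Several lines of work aim to do better:

- **Stein Points.** Chen et al. (2018) minimise KSD greedily. Stein Point MCMC (SP-MCMC; Chen et al., 2019) restricts each search to the path of a Markov chain. For $V$-uniformly ergodic chains, such as suitable Langevin chains, paths of length $n$ give a mean-square KSD bound of order $\log(n)/n$. See Liu, Mackey and Oates (2026) for a recent account.

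- **Thinning.** Stein thinning (Riabiz et al., 2022) also has a guarantee of Monte Carlo order. Kernel thinning (Dwivedi and Mackey, 2021) and Stein kernel thinning (Li et al., 2024) return $n$ points with kernel discrepancy close to $1/n$. They select these from $n^2$ states of a geometrically ergodic chain, so the rate per evaluation is still that of Monte Carlo.

- **Markov chain quasi-Monte Carlo.** Driver sequences that nearly attain the Monte Carlo rate are known to exist (Dick et al., 2016). Rates near $1/n$ are known non-constructively, when the update can move from any state to any other (Dick and Rudolf, 2014).

- **Discrepancy theory.** Every distribution admits low-discrepancy sequences (Aistleitner and Dick, 2014). For the uniform distribution they can be extracted online from $O(n)$ independent samples (Dwivedi et al., 2019). These constructions use the probabilities of boxes, which in our setting are the unknowns.

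- **Self-repelling samplers.** Ye et al. (2020) add a Stein repulsion from past states to Langevin dynamics. Hu et al. (2026) use a running average of scores to reduce the asymptotic variance. Ding and Anantharam (2026) improve on the Monte Carlo rate on finite state spaces.

In this paper we propose *balanced SP-MCMC*. Our contributions are as follows:

- The greedy step of SP-MCMC is replaced by a rule under which the accumulated error, offset by a Gaussian field, has an explicit and almost invariant law. The error then fails to grow, however slowly the chain mixes (Theorem 1).
- With a suitable kernel, the output is a low-discrepancy sequence for $P$ (Theorem 2). The first $n$ points cost $n+O(\log n)$ evaluations of $(\tilde p,b)$. We know of no earlier Metropolis-type algorithm on a continuous space with such a guarantee.
- In the setting of Chen et al. (2019), the mean-square KSD bound falls from $\log(n)/n$ at quadratic cost to $\operatorname{polylog}(n)/n^2$ at linear cost, and the ergodicity assumption is removed (Theorem 3).
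- For each target in that setting, every $n$-point set has KSD at least $n^{-1-o(1)}$ (Theorem 4).

Four ideas are borrowed. Certain self-repelling diffusions have Gaussian invariant laws (Tarrès et al., 2012; Benaïm and Gauthier, 2017). Liu, Sah and Sawhney (2022) bound discrepancy by writing a sum as the difference of two states of a Gaussian-preserving walk, defined through theta series. Bierkens (2016) adds an antisymmetric flux to a Metropolis acceptance probability. Finally, our kernel is a continuous counterpart of the Hilbert space factorisation of boxes (Matoušek et al., 2020).

Section 2 fixes notation and Section 3 describes the method. Section 4 states the results, which are proved in Appendix A. Section 5 concludes.

## 2 Background

### 2.1 Discrepancy and Stein's Method

Write $|\cdot|$ for the Euclidean norm, $B_R=\{|x|\le R\}$, $x^a$ for the $a$th coordinate of $x$, and $Pf=\int f\,dP$. The following is assumed throughout.

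**Standing assumption.** The density $p$ is positive and $b$ is $L$-Lipschitz. The kernel $k$ and its derivatives of order at most one in each argument are bounded and continuous, with
$$k(x,x)\le1,\qquad \nabla_x\cdot\nabla_yk(x,y)|_{y=x}\le Ld.$$

The two inequalities can be arranged by rescaling $k$ and increasing $L$.

Let $\mathcal K$ be the reproducing kernel Hilbert space of $k$, and let $\mathcal H=\mathcal K^d$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The Langevin Stein operator $\mathcal Ag=\nabla\cdot g+b\cdot g$ is represented on $\mathcal H$ by

$$
\mathcal Ag(x)=\langle g,\xi(x)\rangle,\qquad \xi(x):=\nabla_xk(x,\cdot)+b(x)k(x,\cdot).
$$

Note that $\|\xi(x)\|\le\sqrt{Ld}+|b(x)|$. The Stein kernel is $k_0(x,y)=\langle\xi(x),\xi(y)\rangle$, and the KSD (see Gorham and Mackey, 2017) is

$$
D_{\mathcal K_0,P}(\{x_i\}_{i=1}^n)=\frac1n\Big\|\sum_{i=1}^n\xi(x_i)\Big\|.
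$$

Our Fourier convention is $v(x)=\int e^{\mathrm i\omega\cdot x}\hat v(\omega)\,d\omega$. If $k(x,y)=\int e^{\mathrm i\omega\cdot(x-y)}\hat k(\omega)\,d\omega$ with $\hat k>0$, then $x\mapsto e^{\mathrm i\omega\cdot x}$ is a feature map into $L^2(\hat k)$. Hence

$$
\|v\|_{\mathcal K}^2\le\int|\hat v(\omega)|^2/\hat k(\omega)\,d\omega. \tag{1}
$$

### 2.2 Stein Point MCMC

Iteration $j$ of SP-MCMC has three steps: (i) choose an existing point; (ii) run a $P$-invariant chain of length $m_j$ from it; (iii) append the state $y$ of that chain which minimises $\frac12k_0(y,y)+\sum_{i<j}k_0(x_i,y)$. The criterion `LAST` chooses $x_{j-1}$ in step (i).

## 3 Methodology

Section 3.1 presents the algorithm, and Section 3.2 the two kernels with which we use it.

### 3.1 Balanced SP-MCMC

We use `LAST`, the random walk Metropolis kernel and $m_j=2$, so that the chain makes one transition. Only step (iii) is altered. Given a *level* $\ell\ge d$, which will be of order $\log n$, set

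$$
h=\frac1{32\sqrt L\,\ell},\qquad \epsilon=\frac{10^{-4}}{\sqrt L\,\ell^2}.
$$

Let $W$ be a standard Gaussian field over $\mathcal H$. That is, the variables $\langle W,g\rangle$ are centred and jointly Gaussian, with covariance $\langle g,g'\rangle$. The history of the algorithm is summarised by

$$
G_j:=W+\epsilon\sum_{i=1}^j\xi(x_i). \tag{2}
$$

Thus $\langle G_j,\xi(y)\rangle$ is a noisy multiple of the sum $\sum_{i\le j}k_0(x_i,y)$ used by SP-MCMC.

The selection rule has two ingredients. The first is a flux. With $\rho=\rho(x,y)=\tilde p(y)/\tilde p(x)$, put

$$
\begin{aligned}
\eta(x,y)&:=\xi(x)-\rho\,\xi(y)+\big[k(x,\cdot)+\rho\,k(y,\cdot)\big]\frac{y-x}{h^2}\ \in\mathcal H,\\
F(x,y,G)&:=\tfrac14(1\wedge\rho)+\tfrac\epsilon2\langle G,\eta(x,y)\rangle .
\end{aligned}
$$

The second is a weight. Let $\varphi$ be the standard normal density and $\psi(t)=t\varphi(t)$. Put

$$
Q_s(t):=s\sum_{i=0}^\infty\psi\big(|t|+(i+\tfrac12)s\big),\qquad r(x,G):=\frac{Q_s(u-s/2)}{\varphi(u)},
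$$

where

$$
s=\epsilon\|\xi(x)\|,\qquad u=\langle G,\xi(x)\rangle/\|\xi(x)\|. \tag{3}
$$

If $\xi(x)=0$, put $r=1$. A *run at level $\ell$* proceeds as follows:

1. Draw $x_0\sim\nu$ independently of $W$.
2. For $j=1,\dots,n$:
   - i. Set $x=x_{j-1}$.
   - ii. Propose $y=x+hZ_j$ with $Z_j\sim\mathcal N(0,I)$, and accept it with probability $1\wedge\rho$.
   - iii. If $y$ was accepted, set $x_j=y$ with probability
   $$\frac{F(x,y,G_{j-1})}{(1\wedge\rho)\,r(x,G_{j-1})},\quad\text{clipped to }[0,1].$$
   In every other case set $x_j=x$.

The output is $x_1,\dots,x_n$. We assume that $\nu\le MP$ for some finite $M$, which need not be known. For any $z$, the choice $\nu=\mathcal N(z+b(z)/L,I/L)$ qualifies, with $M=(L/2\pi)^{d/2}/p(z)$.

The *balanced sequence* is the concatenation of independent runs $m=1,2,\dots$, where run $m$ has length $2^m$ and level $\ell_m=(d+10)m$. It is extensible, since no final sample size is specified.

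**Remark 1 (Why the rule works).** Adding $\epsilon\xi(x)$ to $G$ shifts the coordinate $u$ by $s$. Up to a negligible error, the weight $r$ makes this shift change the joint density of $(x,G)$ by a term *linear* in $G$, namely $\epsilon\langle G,\xi(x)\rangle$. Because $p\,\mathcal Ag$ is a divergence, a local movement of $x$ can cancel that term. The flux $F$ performs this movement.

**Remark 2 (Cost).** As in Chen et al. (2019), cost means the number of evaluations of the target. Each iteration evaluates $(\tilde p,b)$ at one new location. It also queries two linear functionals of $W$, which can be simulated by Gaussian conditioning on the earlier queries. Kernel values and the series $Q_s$ require no further target evaluations, and we treat them as exact.

### 3.2 Kernels for Balanced SP-MCMC

For KSD we use the pre-conditioned inverse multiquadric (IMQ) kernel of Chen et al. (2019),

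$$
k(x,y)=\big(1+|\Lambda^{-1/2}(x-y)|^2\big)^\beta,\qquad\beta\in(-1,0),\quad\Lambda\succ0. \tag{4}
$$

For star discrepancy, the kernel must detect boxes of every aspect ratio while remaining just smooth enough for the Stein operator. We take

$$
k(x,y)=c_d\sum_{i_1,\dots,i_d\ge1}4^{-\max_ai_a}\prod_{a=1}^di_a^{-2}\exp\big(-4^{i_a}(x^a-y^a)^2\big), \tag{5}
$$

with $c_d$ chosen so that $k(x,x)=1$. The derivatives of order at most two of each summand are $O(\prod_ai_a^{-2})$, which is summable. Hence (5) has the regularity required in Section 2.1.

## 4 Theoretical Results

All of our upper bounds rest on the following estimate, proved in Appendix A.1. Write $\Pi_V$ for the orthogonal projection onto a subspace $V\subset\mathcal H$.

**Theorem 1 (Bounded Stein Sums).** *There is an absolute constant $C_0$ with the following property. Fix $\ell\ge d$, $n\in\mathbb N$, a finite-dimensional subspace $V\subset\mathcal H$, and a Borel set $B$ with $P(B^c)\le2e^{-\ell}$. With probability at least $1-C_0Mn^2e^{-\ell}$, a run at level $\ell$ satisfies $x_1,\dots,x_n\in B$ and*

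$$
\max_{j\le n}\Big\|\Pi_V\sum_{i=1}^j\xi(x_i)\Big\|\le\frac2\epsilon\big(\sqrt{\dim V}+3\sqrt\ell\big).
$$

The bound depends on the target only through $L$, $d$ and $M$, and it suffices to take $\ell$ of order $d+\log(Mn)$.

For the main result, call $P$ *regular* if $b$ is Lipschitz and smooth, each derivative of $b$ grows at most polynomially, and for some $\kappa,\theta,R_0>0$,

$$
b(x)\cdot x\le-\kappa|x|^\theta\qquad\text{whenever }|x|\ge R_0. \tag{6}
$$

The distantly dissipative targets of Chen et al. (2019) satisfy (6) with $\theta=2$. Regular targets include finite Gaussian mixtures with a common covariance, and logistic regression posteriors with Gaussian priors. The next two statements are proved in Appendix A.2.

**Theorem 2 (Low Discrepancy).** *Let $P$ be regular and let $(x_i)$ be the balanced sequence for the kernel (5). There are constants $C,c$ such that, for all $n\ge2$,*

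$$
\mathbb E\big[D_P^*(\{x_i\}_{i=1}^n)^2\big]^{1/2}\le C\,\frac{(\log n)^c}{n}.
$$

*Moreover, $D_P^*(\{x_i\}_{i=1}^n)=O((\log n)^c/n)$ almost surely.*

Every $n$-point set has $D_P^*\ge1/(2n)$, because the marginals of $P$ are continuous. The rate is therefore optimal up to the logarithm. It also passes to unbounded integrands, such as posterior moments.

**Corollary 1 (Posterior Expectations).** *In the setting of Theorem 2, the following holds almost surely. For every $f\in C^d(\mathbb R^d)$ whose derivatives of orders $0,\dots,d$ grow at most polynomially, there is $c_f$ such that*

$$
\frac1n\sum_{i=1}^nf(x_i)-Pf=O\big((\log n)^{c_f}/n\big).
$$

For KSD, neither higher smoothness nor a drift condition is needed. The proof is in Appendix A.3.

**Theorem 3 (KSD Convergence without Mixing).** *Let $k$ be the IMQ kernel (4).*

*(a) Suppose $R\ge1$ and $P(B_R^c)\le e^{-\ell}$. With probability at least $1-C_0Mn^2e^{-\ell}$, a run at level $\ell$ satisfies*

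$$
D_{\mathcal K_0,P}(\{x_i\}_{i=1}^j)\le\frac{C\sqrt L\,\ell^2(R\ell)^{d/2}}{j}\qquad\text{for all }j\le n,
$$

*where $C$ depends only on $d$, $\beta$ and $\Lambda$.*

*(b) Suppose $\int e^{a|x|^\theta}dP(x)<\infty$ for some $a,\theta>0$. Then there is $C$ such that the balanced sequence satisfies*

$$
\mathbb E\big[D_{\mathcal K_0,P}(\{x_i\}_{i=1}^n)^2\big]\le C\,\frac{(\log n)^{6+d+d/\theta}}{n^2}\qquad\text{for all }n\ge2.
$$

For a mixture of two Gaussians, the bound in (a) is polynomial in the distance between the modes, although the underlying chain mixes exponentially slowly. This does not mean that the modes are crossed quickly, since KSD is only weakly sensitive to their relative weights. Star discrepancy does detect those weights, and the constant in Theorem 2 depends on the barrier between the modes.

The last result, proved in Appendix A.4, shows that even a globally optimised, non-extensible point set cannot improve the exponent in Theorem 3.

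**Theorem 4 (KSD Lower Bound).** *Let $k$ be the IMQ kernel (4) and suppose that (6) holds with $\theta=2$. There is $C$ such that, for every $n\ge2$ and all $x_1,\dots,x_n\in\mathbb R^d$,*

$$
D_{\mathcal K_0,P}(\{x_i\}_{i=1}^n)\ge\frac1n\exp\big(-C\sqrt{\log n}\big).
$$

## 5 Conclusion

A local sampler for an un-normalised density can produce a low-discrepancy sequence with one target evaluation per point. For the targets and IMQ kernels studied by Chen et al. (2019), the optimal equal-weight KSD is $n^{-1+o(1)}$, and balanced SP-MCMC attains it.

These results concern rates. The numerical constants are conservative, the powers of $\log n$ grow with $d$, and an upper bound on $L$ must be supplied. We have not tested the method empirically. The analysis also relies on the randomised selection rule, and it does not determine the rate of the original greedy rule.

## A Supplementary Material

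### A.1 Proof of Theorem 1

In this section $C$ denotes an absolute constant, and $q$ is the density of $\mathcal N(0,h^2I)$.

Fix an orthonormal basis of the separable space $\mathcal H$. We regard $G$ as a sequence of coordinates, and write $\gamma$ for the law of $W$, under which these are independent standard normals. The pairing $\langle G,g\rangle$ is the limit of the coordinate sums, set to zero if the limit does not exist. It is jointly measurable, and for each fixed $g$ the limit exists $\gamma$-almost surely and in $L^2(\gamma)$.

The pairs $(x_j,G_j)$ form a Markov chain. Its kernel is $T=T_1T_2$, where $T_1$ updates $x$ and $T_2$ then adds $\epsilon\xi(x)$ to $G$. Put

$$
\pi:=P\otimes\gamma,\qquad d\mu:=r\,d\pi.
$$

We shall show that $\mu$ is almost invariant. The following description is used repeatedly. Fix $x$, take $s,u$ as in (3), and write $G=G^\perp+u\,\xi(x)/\|\xi(x)\|$. Under $\gamma$, the coordinate $u$ has density $\varphi$ and is independent of $G^\perp$. Multiplying by $r$ replaces that density by $Q_s(u-s/2)$, while $T_2$ maps $u$ to $u+s$. Where $\xi(x)=0$, both operations are the identity and nothing needs to be checked.

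**Lemma 1 (Flux Identities).** *For all $x,y$,*

$$
\rho(x,y)\eta(y,x)=-\eta(x,y),\qquad\int\eta(x,y)q(y-x)\,dy=\xi(x).
$$

*Proof.* The first identity follows by substitution, using $\rho(x,y)\rho(y,x)=1$.

The integral converges absolutely in $\mathcal H$, because $\|\xi(y)\|$ grows at most linearly and $p$ is integrable. For $g\in\mathcal H$,

$$
\langle g,\eta(x,y)\rangle q(y-x)=\Big[\mathcal Ag(x)+\frac{g(x)\cdot(y-x)}{h^2}\Big]q(y-x)-\frac{\nabla_y\cdot\big(p(y)g(y)q(y-x)\big)}{p(x)}.
$$

The first term integrates to $\mathcal Ag(x)$. The second is the integrable divergence of an integrable $C^1$ field, so it integrates to zero. ∎

**Lemma 2 (Properties of $Q_s$).** *For $s>0$ and $t\in\mathbb R$,*

$$
\tfrac12\varphi(|t|+s/2)\le Q_s(t)\le4\varphi(t). \tag{7}
$$

*Moreover,*

$$
\delta(s):=\int\big|Q_s(u-s/2)-Q_s(u+s/2)-s\psi(u)\big|\,du
$$

*is at most $8+s$ for all $s$, and at most $e^{-1/s^2}$ for $s\le1$.*

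*Proof.* Put $t_i=|t|+(i+\frac12)s$, so that $t_i\ge s/2$. Since $\varphi$ decreases on $[0,\infty)$,

$$
\int_{t_i}^{t_i+s}\psi\le s\big(t_i+\tfrac s2\big)\varphi(t_i)\le2s\psi(t_i),\qquad
\int_{t_i-s/2}^{t_i}\psi\ge\tfrac s2\big(t_i-\tfrac s4\big)\varphi(t_i)\ge\tfrac s4\psi(t_i).
$$

Summing over $i$ and using $\int_a^\infty\psi=\varphi(a)$ gives (7). The bound $\delta(s)\le8+s$ follows.

For $|u|\ge s/2$, the two series in $Q_s(u-s/2)-Q_s(u+s/2)$ cancel except for one term, which equals $s\psi(u)$. For $|u|<s/2$, since $\psi$ is odd,

$$
Q_s(u-s/2)-Q_s(u+s/2)-s\psi(u)=-s\sum_{i\in\mathbb Z}\psi(u+is).
$$

Poisson summation gives

$$
s\sum_{i\in\mathbb Z}\varphi(u+is)=1+2\sum_{m\ge1}e^{-2\pi^2m^2/s^2}\cos(2\pi mu/s).
$$

Differentiate, use $\varphi'=-\psi$, and integrate the absolute value over $|u|<s/2$. This yields $\delta(s)\le4\pi\sum_{m\ge1}me^{-2\pi^2m^2/s^2}$, which is at most $e^{-1/s^2}$ when $s\le1$. ∎

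Let $\alpha(x,y,G)$ be the overall probability that steps (ii) and (iii) move to a proposed point $y$. Then

$$
\bar F(x,y,G):=r(x,G)\,\alpha(x,y,G)
$$

equals $F(x,y,G)$ clipped to the interval $[0,(1\wedge\rho)r(x,G)]$.

**Lemma 3 (Clipping is Rare).** *Let $(x,G)\sim\pi$ and $y=x+hZ$, with $Z\sim\mathcal N(0,I)$ independent. Then:*

*(a) $\mathbb P(|b(x)|>4\sqrt{L\ell})\le e^{-3\ell}$, and off this event $s\le10^{-3}\ell^{-3/2}$. Also $\mathbb Es^2\le C$.*

*(b) $\mathbb P(r(x,G)<3/8)\le4e^{-3\ell}$.*

*(c) $\mathbb E|\bar F-F|\le Ce^{-\ell}$.*

*Proof.* We first recall why the score is sub-Gaussian (see Negrea, 2022). The Lipschitz condition gives

$$
|\log p(x+v)-\log p(x)-v\cdot b(x)|\le L|v|^2/2. \tag{8}
$$

Integrating the resulting lower bound on $p(x+v)$ over $x$ shows that

$$
\mathbb Ee^{v\cdot b(x)}\le e^{L|v|^2/2}. \tag{9}
$$

Averaging over $v\sim\mathcal N(0,I/(2L))$ gives $\mathbb Ee^{|b(x)|^2/(4L)}\le2^{d/2}$. Likewise $\mathbb Ee^{|Z|^2/4}=2^{d/2}$. Since $\ell\ge d$, each of $|b(x)|/\sqrt L$ and $|Z|$ exceeds $4\sqrt\ell$ with probability at most $e^{-3\ell}$, and each has $L^4$ norm at most $C\sqrt\ell$. Part (a) follows from $s\le\epsilon(\sqrt{Ld}+|b(x)|)$.

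Let $\mathcal G$ be the event on which

$$
|b(x)|\le4\sqrt{L\ell},\quad|Z|\le4\sqrt\ell,\quad|u|\le3\sqrt\ell,\quad|\langle G,\eta(x,y)\rangle|\le3\sqrt\ell\,\|\eta(x,y)\|.
$$

As $G$ is independent of $(x,y)$, each condition fails with probability at most $e^{-3\ell}$. On $\mathcal G$, (7) gives

$$
r\ge\tfrac12e^{-s|u|-s^2/2}\ge\tfrac38,
$$

which proves (b).

On $\mathcal G$, (8) gives $|\log\rho|\le16h\sqrt L\,\ell+8Lh^2\ell<\log2$. Also $\|\xi(x)\|\le5\sqrt{L\ell}$ and $\|\xi(y)\|\le6\sqrt{L\ell}$. Therefore

$$
\|\eta(x,y)\|\le17\sqrt{L\ell}+3|Z|/h\le401\sqrt L\,\ell^{3/2},
$$

and so

$$
\tfrac\epsilon2|\langle G,\eta(x,y)\rangle|\le\tfrac{1203}{20000}<\tfrac1{16}\le\tfrac18(1\wedge\rho).
$$

Thus $0\le F\le\frac38(1\wedge\rho)\le(1\wedge\rho)r$, and $\bar F=F$ on $\mathcal G$.

The clipping interval contains zero, so $|\bar F-F|\le|F|\,\mathbb I_{\mathcal G^c}$. By Cauchy–Schwarz, (c) follows once $\mathbb EF^2\le C$ is shown. From (8) and (9),

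$$
\mathbb E\rho^4\le\mathbb Ee^{10Lh^2|Z|^2}=(1-20Lh^2)^{-d/2}\le2.
$$

Furthermore,

$$
\|\eta(x,y)\|\le(1+\rho)\big(\sqrt{Ld}+|b(x)|+Lh|Z|+|Z|/h\big),
$$

and the last factor has $L^4$ norm at most $C\sqrt L\,\ell^{3/2}$. Hence $\epsilon^2\,\mathbb E\langle G,\eta\rangle^2=\epsilon^2\,\mathbb E\|\eta\|^2\le C$, as required. ∎

By (7), $\mu$ is a finite measure. Write $\|\cdot\|_{\rm TV}$ for the total variation norm of a signed measure.

**Proposition 1 (Almost Invariance).** $\|\mu T-\mu\|_{\rm TV}\le Ce^{-\ell}$.

*Proof.* Subtracting the mass that leaves $x$ and adding the mass that arrives, the density of $\mu T_1$ with respect to $\pi$ is

$$
r(x,G)-\int\big[\bar F(x,y,G)-\rho(x,y)\bar F(y,x,G)\big]q(y-x)\,dy.
$$

Replace $\bar F$ by $F$ in both places. Each replacement changes this function by at most $\mathbb E|\bar F-F|\le Ce^{-\ell}$ in $L^1(\pi)$. For the second replacement, use $p(x)\rho(x,y)=p(y)$ and exchange $x$ with $y$.

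The Metropolis parts of $F$ cancel, so Lemma 1 gives

$$
F(x,y,G)-\rho(x,y)F(y,x,G)=\epsilon\langle G,\eta(x,y)\rangle.
$$

By Lemma 1 again, the integral of this against $q(y-x)\,dy$ is $\epsilon\langle G,\xi(x)\rangle=su$, for $\pi$-almost every $(x,G)$. The pairing and the integral may be exchanged because this is valid for finite coordinate sums, and these converge in $L^1(q\otimes\gamma)$ since $\int\|\eta(x,y)\|q(y-x)\,dy<\infty$.

The density of $\mu T_1$ is therefore within $Ce^{-\ell}$ of $r-su$ in $L^1(\pi)$. Define $r^-:=Q_s(u+s/2)/\varphi(u)$, with $r^-=1$ where $\xi(x)=0$. By Lemma 2, Lemma 3(a) and Cauchy–Schwarz,

$$
\int|r-su-r^-|\,d\pi=\mathbb E\,\delta(s)\le e^{-\ell}+\mathbb E\big[(8+s)\,\mathbb I[|b(x)|>4\sqrt{L\ell}]\big]\le Ce^{-\ell}.
$$

Thus $\|\mu T_1-r^-\pi\|_{\rm TV}\le Ce^{-\ell}$.

The shift $u\mapsto u+s$ carries the density $Q_s(u+s/2)$ to $Q_s(u-s/2)$, so $(r^-\pi)T_2=\mu$ exactly. The result follows because Markov kernels contract total variation. ∎

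*Proof of Theorem 1.* The initial law $\nu\otimes\gamma$ is at most $M\pi$. By Lemma 3(b), $\pi$ is at most $\frac83\mu$ plus a measure of mass at most $4e^{-3\ell}$. By Proposition 1, $\|\mu T^j-\mu\|_{\rm TV}\le Cje^{-\ell}$. For any measurable set $E$ it follows that

$$
\mathbb P\big((x_j,G_j)\in E\big)\le M\big(\tfrac83\mu(E)+C(j+1)e^{-\ell}\big). \tag{10}
$$

Since $Q_s(u-s/2)\le4\varphi(u-s/2)$, the measure $\mu$ is at most four times the law of $(X,W+\frac\epsilon2\xi(X))$, where $(X,W)\sim\pi$. Take

$$
E=\{x\notin B\}\cup\big\{\|\Pi_VG\|>\sqrt{\dim V}+3\sqrt\ell\big\},
$$

with $\Pi_VG$ defined by pairing $G$ with an orthonormal basis of $V$. Gaussian concentration gives $\|\Pi_VW\|\le\sqrt{\dim V}+2\sqrt\ell$ except with probability $e^{-2\ell}$. Lemma 3(a) gives $\frac\epsilon2\|\xi(X)\|\le\sqrt\ell$ except with probability $e^{-3\ell}$. Hence $\mu(E)\le Ce^{-\ell}$.

Sum (10) over $j=0,\dots,n$. With probability at least $1-C_0Mn^2e^{-\ell}$, the chain avoids $E$ at all these times. On that event the claim follows from (2), which gives $\sum_{i\le j}\xi(x_i)=(G_j-G_0)/\epsilon$. ∎

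### A.2 Proof of Theorem 2 and Corollary 1

Constants may now depend on $P$, $d$, $L$ and $\nu$. The plan is to express a smoothed box, minus its unknown probability, as $\mathcal Ag$ for a field $g$ of polylogarithmic norm. The algorithm never computes $g$.

Integrating (6) along rays gives $p(x)\le Ce^{-\kappa|x|^\theta/\theta}$. In particular, $P$ has bounded marginal densities, and $P(B_R^c)\le Ce^{-R^\theta/C}$.

Define

$$
w(\omega):=\prod_{a=1}^d(1+|\omega^a|)^{1/2}\log(e+|\omega^a|),\qquad\|v\|_{(t)}:=\big\|(1+|\omega|)^t\,w\,\hat v\big\|_{L^2}.
$$

The weight satisfies $w(\omega+\omega')\le w(\omega)w(\omega')$, $w(\omega)\le C(1+|\omega|)^d$ and $\int w^{-2}<\infty$. By Young's inequality, Plancherel's theorem and Cauchy–Schwarz respectively,

$$
\|\zeta v\|_{(t)}\le\big\|(1+|\omega|)^{|t|}w\hat\zeta\big\|_{L^1}\|v\|_{(t)},\qquad\|v\|_{(-d)}\le C\|v\|_{L^2},\qquad\|v\|_\infty\le C\|v\|_{(0)}. \tag{11}
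$$

For the kernel (5), retaining only the summand with $i_a=\lceil\log_2(2+|\omega^a|)\rceil$ shows that $\hat k(\omega)\ge C^{-1}(1+|\omega|)^{-2}w(\omega)^{-2}$. Thus (1) gives

$$
\|v\|_{\mathcal K}\le C\|v\|_{(1)}. \tag{12}
$$

We use one result on diffusions (Pardoux and Veretennikov, 2001, Theorem 1). If $b$ is Lipschitz and satisfies (6), there is $C$ such that, for each bounded measurable $f$, there exists $v\in W^{2,2}_{\rm loc}$ with

$$
\Delta v+b\cdot\nabla v=f-Pf,\qquad|v(x)|\le C\|f\|_\infty(1+|x|)^C. \tag{13}
$$

The solution is $v(x)=-\int_0^\infty(\mathbb E_xf(X_t)-Pf)\,dt$, where $X$ is the Langevin diffusion. It is linear in $f$, so the uniform boundedness principle allows one constant for all $f$. When $f$ and $b$ are smooth, so is $v$, by interior elliptic regularity.

**Lemma 4 (Local Stein Solutions).** *Let $P$ be regular and let $k$ be the kernel (5). For every $R\ge2$ and $f\in C_c^\infty(\mathbb R^d)$, there is $g\in\mathcal H$ such that*

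$$
\mathcal Ag=f-Pf\ \text{ on }B_R,\qquad\|g\|\le R^C\|f\|_{(0)}.
$$

*Proof.* Let $v$ be as in (13). For $i=0,\dots,d+2$, choose a smooth function $\chi_i$ with values in $[0,1]$, equal to one on $B_{R+i}$ and supported in $B_{R+i+1}$, whose derivatives are bounded uniformly in $R$. Then

$$
(\Delta-1)(\chi_iv)=\chi_i(f-Pf)+(2\nabla\chi_i-\chi_ib)\cdot\nabla(\chi_{i+1}v)+(\Delta\chi_i-\chi_i)\,\chi_{i+1}v.
$$

The coefficients $\chi_i$, $2\nabla\chi_i-\chi_ib$ and $\Delta\chi_i-\chi_i$ are supported in $B_{R+d+3}$. Their derivatives up to any fixed order are at most $R^C$. Integration by parts in the Fourier integral therefore bounds their multiplier norms in (11) by $R^C$, and also gives $\|\chi_i\|_{(0)}\le R^C$.

Since $1+|\omega|^2\ge\frac12(1+|\omega|)^2$ and $|Pf|\le C\|f\|_{(0)}$, we obtain

$$
\|\chi_iv\|_{(2-i)}\le R^C\big(\|f\|_{(0)}+\|\chi_{i+1}v\|_{(1-i)}\big),\qquad i=0,\dots,d+1.
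$$

The recursion ends with $\|\chi_{d+2}v\|_{(-d)}$, which is at most $R^C\|f\|_{(0)}$ by (11) and (13). Hence $\|\chi_0v\|_{(2)}\le R^C\|f\|_{(0)}$.

Take $g=\nabla(\chi_0v)$. On $B_R$ we have $\mathcal Ag=\Delta v+b\cdot\nabla v=f-Pf$, and (12) gives the norm bound. ∎

*Proof of Theorem 2.* Consider run $m$, with length $N=2^m$ and level $\ell=(d+10)m$, so that $e^{-\ell}\le N^{-d-10}$. Index its points from $1$ and put

$$
E_m:=\max_{j\le N}\ j\,D_P^*(\{x_i\}_{i=1}^j).
$$

Choose $R=C\ell^{1/\theta}\ge2$ such that $P(B_R^c)\le e^{-\ell}$.

**Smoothed boxes.** Fix a smooth probability density $\zeta$ supported in $[-1,1]$, and let $\zeta_N(\cdot)=N\zeta(N\,\cdot)$. For $t$ in the grid $\Gamma=N^{-1}\mathbb Z^d\cap[-R-3,R+3]^d$, set

$$
f_t(x):=\prod_{a=1}^d\big(\mathbb I_{[-R-4,\,t^a]}*\zeta_N\big)(x^a).
$$

The Fourier transform of each factor has modulus at most $CR(1+|\omega|)^{-1}(1+|\omega|/N)^{-1}$. Consequently

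$$
\|f_t\|_{(0)}^2\le\Big(CR^2\int_{\mathbb R}\frac{\log^2(e+|\omega|)\,d\omega}{(1+|\omega|)(1+|\omega|/N)^2}\Big)^d\le(CR^2m^3)^d.
$$

Let $g_t$ be given by Lemma 4. Apply Theorem 1 with $V=\operatorname{span}(g_t)$ and $B=B_R$, and take a union bound over the at most $(CRN)^d$ grid points. The total failure probability is at most $CR^dN^{d+2}e^{-\ell}\le CN^{-2}$. Outside the failure event, all points of the run lie in $B_R$ and

$$
\max_{t\in\Gamma}\max_{j\le N}\Big|\sum_{i=1}^j\big(f_t(x_i)-Pf_t\big)\Big|\le\frac{8\sqrt\ell}{\epsilon}\max_{t\in\Gamma}\|g_t\|\le Cm^{C}. \tag{14}
$$

**All boxes.** Let $t\in\mathbb R^d$. Projecting $t$ onto $[-R-1,R+1]^d$ does not alter $\{x\le t\}\cap B_R$. Call the projection $\bar t$, and choose $t_\pm\in\Gamma$ with $1/N\le\pm(t_\pm^a-\bar t^a)\le2/N$ for every $a$. Then

$$
f_{t_-}(x)\le\mathbb I[x\le t]\le f_{t_+}(x)\qquad\text{for }x\in B_R.
$$

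Within $B_R$, these three functions differ only where $|x^a-\bar t^a|\le3/N$ for some $a$. The marginal densities are bounded, so

$$
\big|Pf_{t_\pm}-P(\{x\le t\})\big|\le C/N+P(B_R^c)\le C/N.
$$

Together with (14), this gives a constant $c_1$ for which $\mathbb P(E_m>Cm^{c_1})\le C4^{-m}$. Since $E_m\le2^m$ always, it follows that $\mathbb EE_m^2\le Cm^{2c_1}$.

**The whole sequence.** The first $n$ points of the balanced sequence come from at most $1+\log_2n$ runs. By the triangle inequality,

$$
n\,D_P^*(\{x_i\}_{i=1}^n)\le\sum_{m\le1+\log_2n}E_m. \tag{15}
$$

Minkowski's inequality gives the mean-square bound with $c=c_1+1$. The Borel–Cantelli lemma gives the almost sure bound. ∎

*Proof of Corollary 1.* By the preceding proof and Borel–Cantelli, almost surely $x_1,\dots,x_n\in B_R$ for all large $n$, where $R=C(\log n)^{1/\theta}$. Increase $C$ so that $P(B_R^c)\le n^{-2}$. With $\chi_0$ as in Lemma 4, put $\tilde f=\chi_0f$. Then $\tilde f(x_i)=f(x_i)$ for $i\le n$, and $|P\tilde f-Pf|\le\|f\|_{L^2(P)}/n$.

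Since $\tilde f$ has compact support,

$$
\tilde f(x)=(-1)^d\int\mathbb I[x\le t]\,\partial_1\cdots\partial_d\tilde f(t)\,dt.
$$

The integration error for $\tilde f$ is thus at most $\|\partial_1\cdots\partial_d\tilde f\|_{L^1}\,D_P^*(\{x_i\}_{i=1}^n)$. The first factor grows polynomially in $R$, and Theorem 2 bounds the second. The exceptional null set does not depend on $f$. ∎

### A.3 Proof of Theorem 3

If $\tau\sim\mathrm{Gamma}(-\beta,1)$, then $(1+t)^\beta=\mathbb Ee^{-\tau t}$ for $t\ge0$. For the IMQ kernel, $\hat k$ is therefore the density of

$$
\sqrt{2\tau}\,\Lambda^{-1/2}Z, \tag{16}
$$

with $Z\sim\mathcal N(0,I)$ independent of $\tau$.

**Part (a).** Here constants depend only on $d,\beta,\Lambda$. We may assume $n\le e^\ell$, since otherwise the claim is vacuous. We use a standard low-rank approximation of analytic kernels; compare Li et al. (2024, Proposition 1).

The vector (16) has norm at most $C(\tau+|Z|^2)$, so it has an exponential moment. Hence there is $C_1$ such that

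$$
\big\|\,|\omega|^J\big\|_{L^2(\hat k)}\le C_1^JJ!\qquad\text{for all }J\ge1.
$$

The left side bounds the $\mathcal K$-norm of every $J$th derivative of $x\mapsto k(x,\cdot)$ in unit directions.

Take $J=\lceil2\ell\rceil$, and cover $B_R$ by at most $CR^d$ balls of radius $1/(2C_1)$. Let $V_0\subset\mathcal K$ be spanned by the derivatives of $z\mapsto k(z,\cdot)$ of order at most $J$ at their centres. Put $V=V_0^d$, so that $\dim V\le C(R\ell)^d$.

For $x\in B_R$, expand $k(x,\cdot)$ and $\partial_{x^a}k(x,\cdot)$ to degree $J-1$ about the nearest centre. The Taylor polynomials lie in $V_0$. The remainders have norms at most $2^{-J}$ and $C_1(J+1)2^{-J}$ respectively. Therefore

$$
\|(I-\Pi_V)\xi(x)\|\le C\big(J+|b(x)|\big)2^{-J}.
$$

Let $B=B_R\cap\{|b|\le4\sqrt{L\ell}\}$, so that $P(B^c)\le2e^{-\ell}$ by Lemma 3(a). The standing assumption gives $Ld\ge2|\beta|\operatorname{tr}\Lambda^{-1}$, and so $1\le C\sqrt L$. Thus on $B$ the last display is at most

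$$
C\sqrt L\,\ell\,4^{-\ell}\le C\sqrt L\,e^{-\ell}\le C\sqrt L/n.
$$

On the event of Theorem 1, for every $j\le n$,

$$
\Big\|\sum_{i=1}^j\xi(x_i)\Big\|\le\frac2\epsilon\big(\sqrt{\dim V}+3\sqrt\ell\big)+C\sqrt L\le C\sqrt L\,\ell^2(R\ell)^{d/2}.
$$

**Part (b).** Constants may now also depend on $P$, $L$ and $\nu$. For run $m$, put $N=2^m$ and $E_m=\max_{j\le N}\|\sum_{i\le j}\xi(x_i)\|$. By Markov's inequality, part (a) applies with $R=C\ell_m^{1/\theta}$. It gives

$$
\mathbb P(E_m>Cm^{c_2})\le CN^{-8},\qquad c_2=2+\tfrac d2\big(1+\tfrac1\theta\big).
$$

On every outcome, $E_m\le CN(1+|x_0|+\sum_{j\le N}|Z_j|)$. Since $\nu\le MP$ has a fourth moment, $\mathbb EE_m^4\le CN^8$. By Cauchy–Schwarz, the failure event contributes at most $C$ to $\mathbb EE_m^2$. Hence $\mathbb EE_m^2\le Cm^{2c_2}$.

Summing over runs as in (15) gives $n^2\,\mathbb E[D_{\mathcal K_0,P}^2]\le C(\log n)^{2c_2+2}$, which is the claim. ∎

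### A.4 Proof of Theorem 4

Restrict the mixture (16) to $\tau\in[1+|\omega|,2+|\omega|]$. This gives $\hat k(\omega)\ge C^{-1}e^{-C|\omega|}$. By (1), for all $z\in\mathbb R^d$ and $a\ge1$,

$$
\big\|e^{-a|\cdot-z|^2/2}\big\|_{\mathcal K}^2\le C\int a^{-d}e^{-|\omega|^2/a+C|\omega|}\,d\omega\le e^{C'a}. \tag{17}
$$

For every non-zero $g\in\mathcal H$, we have $nD_{\mathcal K_0,P}\ge\sum_i\mathcal Ag(x_i)/\|g\|$. We choose $g$ to detect the outermost point.

Let $x_*$ be a point of the set with largest norm $R$, and let $\mathbf e$ be a unit vector with $x_*=R\mathbf e$. Put $R_n=C_2\sqrt{\log n}$, where $C_2$ is a sufficiently large constant. In particular, $R_n\ge R_0$.

**Case $R\ge R_n$.** Take $g(x)=-\mathbf e\,e^{-|x-x_*|^2/2}$ and write $t=|x-x_*|$. By (6) and the Lipschitz condition,

$$
\mathcal Ag(x)=\big(\mathbf e\cdot(x-x_*)-\mathbf e\cdot b(x)\big)e^{-t^2/2}\ge\big(\kappa R-(L+1)t\big)e^{-t^2/2}.
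$$

The right side equals $\kappa R$ at $x_*$. It is negative only for $t>t_0:=\kappa R/(L+1)$, and there it is at least $-(L+1)e^{-t_0^2/4}$, because $te^{-t^2/4}\le1$. For $C_2$ large enough,

$$
\sum_i\mathcal Ag(x_i)\ge\kappa R-n(L+1)e^{-t_0^2/4}\ge1.
$$

By (17), $\|g\|\le C$, so $nD_{\mathcal K_0,P}\ge1/C$.

**Case $R<R_n$.** Put $z=x_*+\mathbf e$ and $a=1+\sup_{B_{R_n}}|b|$, so that $a\le C\sqrt{\log n}$. Take $g(x)=\mathbf e\,e^{-a|x-z|^2/2}$. Every point of the set satisfies $\mathbf e\cdot(z-x_i)\ge1$, and hence

$$
\mathcal Ag(x_i)=\big(a\,\mathbf e\cdot(z-x_i)+\mathbf e\cdot b(x_i)\big)e^{-a|x_i-z|^2/2}\ge e^{-a|x_i-z|^2/2}.
$$

All terms are positive, and $x_*$ alone contributes at least $e^{-a/2}$. By (17),

$$
nD_{\mathcal K_0,P}(\{x_i\}_{i=1}^n)\ge e^{-(1+C')a/2}\ge e^{-C\sqrt{\log n}}.\qquad∎
$$
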